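# Johnson-Lindenstrauss Compression with Few Spiking Inhibitory Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Allen-Zhu, Gelashvili, Micali and Shavit showed that a linear layer of excitatory neurons cannot perform Johnson-Lindenstrauss (JL) compression, while a layer in which about half of the inputs are inhibitory can. This leaves open how much inhibition is needed when neurons are nonlinear and the network is deep.

We answer this question for feedforward networks that obey Dale's principle, have $d$ excitatory inputs, and whose inhibitory neurons are *spiking* (binary). Suppose that the inner product of two binary patterns $x,y$ must be preserved within $\pm\varepsilon\|x\|\|y\|$, with failure probability $\delta$, in the classical JL dimension $\Theta(\varepsilon^{-2}\log(1/\delta))$. Then
$$\log_2\log d+\Theta(\varepsilon^{-1/2})$$
inhibitory neurons are necessary and sufficient. This holds for large $d$, small $\varepsilon\ge 1/\log^2 d$, and $e^{-d^{1/4}}\le\delta\le 1/d$.

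The lower bound allows any size, any depth, any monotone nonlinearities, and trial-to-trial noise. It persists if the outputs need only reproduce some fixed non-constant Hölder function of the input correlation. For the same range of $d$ and $\varepsilon$, our methods show that angular locality-sensitive hashing takes $\log_2\log d+\Theta(\varepsilon^{-1/2})$ negation gates.

## 1 Introduction

Many pathways in the brain pass the activity of a large population of neurons to a much smaller one. For the result to be useful, similar patterns should stay similar and dissimilar ones should stay apart. Ganguli and Sompolinsky [GS12] proposed the random projections of Johnson and Lindenstrauss [JL84] as a mechanism for this task.

Any such mechanism must respect Dale's principle: a neuron either excites all of its targets or inhibits all of them. Allen-Zhu, Gelashvili, Micali and Shavit [AGMS14] worked out the consequences for a single linear layer. If the type of each input neuron is chosen by a fair coin, then $O(\varepsilon^{-2}\log^2(1/\delta))$ outputs suffice, and this is nearly optimal for $\delta=1/\mathsf{poly}(d)$. If all inputs are excitatory, almost no compression is possible. They concluded that compression depends on inhibition.

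Real circuits have many more options than a matrix does. They contain interneurons, thresholds, saturation, and several stages of processing. In this paper we allow all of these, and determine how many spiking inhibitory neurons remain necessary.

**Codes for Correlation.** The *correlation* of two non-zero patterns is $\cos(x,y)=\langle x,y\rangle/(\|x\|\|y\|)$, where $\|\cdot\|$ is the $\ell_2$ norm. For a possibly nonlinear map $A$, the JL guarantee for inner products reads
$$\Big\langle \frac{A(x)}{\|x\|},\frac{A(y)}{\|y\|}\Big\rangle=\cos(x,y)\pm\varepsilon .$$
A circuit may also discard the intensity of its input, so that no division by $\|x\|$ is needed. It may also replace the correlation by a function $K(\cos(x,y))$, for instance to separate similar patterns more sharply. Our lower bound covers all of these variants.

### 1.1 Three Challenges

**Nonlinearity.** A lower bound cannot work with the columns of a matrix. It must handle an excitatory network of unlimited size, which can compute every monotone function.

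**Precision.** One inhibitory neuron of unlimited precision makes the problem trivial. A $\pm1$ matrix acts as $x\mapsto 2Bx-(\sum_j x_j)\mathbf 1$ with $B$ non-negative, so it suffices to subtract a single number. The meaningful resource is therefore the number of *bits* of inhibition. We count inhibitory neurons that either fire or stay silent; a neuron with $q$ activity levels counts as $\log_2 q$ of them. Excitatory neurons may have unlimited precision.

**Efficiency.** We want to save inhibition without giving up compression. Our target is the dimension $m=O(\varepsilon^{-2}\log(1/\delta))$ of the unconstrained JL lemma.

**Three Prior Approaches.** The sign-consistent matrices of [AGMS14] use about $d/2$ inhibitory neurons.

A second approach computes the sum $\sum_j x_j$ in binary, following Markov [Mar58]. On binary inputs this takes $\lceil\log_2(d+1)\rceil$ inhibitory neurons. If all *distances* must be preserved up to a constant factor, nearly this many are necessary (see Appendix C).

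A third approach samples a few active inputs, as in MinHash [Bro97]. The sample changes rarely as a pattern grows, so little inhibition is needed to compute it. However, the resulting similarity is not a function of the correlation (see Section 3).

### 1.2 Our Contributions

We study the following question.

*How many spiking inhibitory neurons does a network need to compress while preserving correlations?*

Our two main results are as follows. The model is defined in Section 3.

**Thm 1.** "A CONSTRUCTION WITH DOUBLY LOGARITHMIC INHIBITION."

*There is a random network with $d$ excitatory inputs, $m=O(\varepsilon^{-2}\log(1/\delta))$ outputs, and $\log_2\log R+O(\varepsilon^{-1/2})$ spiking inhibitory neurons that has the following property. For any non-negative $x,y$ with norms in $[1,R]$, where $R\geq 2$, it preserves $\langle x,y\rangle$ within $\pm\varepsilon\|x\|\|y\|$ with probability at least $1-\delta$.*

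Taking $R=\sqrt d$ covers all non-zero binary patterns. Inhibition is used only for gain control: it selects a normalization level, and the remaining computation is excitatory. The outputs can be made binary too, at the cost of replacing the correlation by a linear function of the angle.

**Thm 2.** "A MATCHING LOWER BOUND FOR ALL ARCHITECTURES."

*Fix a non-constant Hölder function $K$. Let $d$ be large, let $\varepsilon\ge1/\log^2d$ be small, and let $e^{-d^{1/4}}\le\delta\le1/d$. Suppose a feedforward network with excitatory inputs and bounded normalized outputs reproduces $K(\cos(x,y))\pm\varepsilon$ on binary patterns with probability $1-\delta$. If $m\le 2^{c/\sqrt\varepsilon}\log(1/\delta)$, then it has at least $\log_2\log d+c/\sqrt\varepsilon$ spiking inhibitory neurons, where $c=c(K)>0$. If the outputs are binary, this holds for every $m$.*

The two bounds agree on the term $\log_2\log d$, including its coefficient. They agree on the term $\varepsilon^{-1/2}$ up to a constant, which we do not determine. We also make no attempt to minimize the number of excitatory neurons or synapses.

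**Additional Results.** The proof of Theorem 2 rests on an inequality that compares the Fourier expansions of one function at two different input densities. It also applies to locality-sensitive hash functions whose collision probability is within $\varepsilon$ of a fixed non-constant Hölder function of the correlation. In the same range of $d$ and $\varepsilon$, we obtain the following.

**Thm 3.** Such hash functions need $\log_2\log d+\Omega(\varepsilon^{-1/2})$ NOT gates. For the collision probability of SimHash [Cha02], $\log_2\log d+O(\varepsilon^{-1/2})$ NOT gates suffice.

**Thm 4.** Constant-depth AND/OR/NOT circuits for such hash functions have size doubly exponential in $\varepsilon^{-1/2}$.

### 1.3 In Sum

At the JL dimension and at high accuracy, inhibition remains necessary even in deep nonlinear networks. The amount needed grows very slowly with the number of inputs: squaring $d$ costs one more inhibitory neuron. Accuracy is more expensive, since it costs about $\varepsilon^{-1/2}$ bits of inhibition rather than the $\log(1/\varepsilon)$ bits one might expect.

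## 2 Related Mathematical Work

The closest work is [AGMS14]. Jagadeesan [Jag19] simplified its analysis and obtained a tradeoff between dimension and sparsity. Both papers concern one linear layer whose input types are random. For the optimality of the unconstrained JL dimension, see [LN17, AK17].

Inhibitory neurons play the role of negation gates. The chain argument of Lemma 3.3 and the counter of Lemma 4.1 are due to Markov [Mar58]; a bounded-depth version appears in [SW93]. Blais et al. [BCO+15] bound total influence in terms of negations. Guo et al. [GMOR15] show that good error-correcting codes need nearly $\log_2 d$ negations, and Appendix C is a Euclidean analogue of their result.

In neural models, Lynch, Musco and Parter [LMP17] count the inhibitors needed for winner-take-all computation. Similarity-preserving circuits that use inhibition appear in [Val12, DSN17, HLMP20], and gain control is a standard function attributed to inhibition [CH12]. We know of no earlier bound like Theorem 2.

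Our construction draws on coordinated sampling for inner products [BDF+23] and on the analysis of homogeneous kernels in logarithmic coordinates [VZ12]. Spreading mass over many scales to gain approximate scale invariance is also the idea behind embezzling states [vDH03]. Lemma 5.2 uses the one-variable replacement method from the theory of hypercontractivity; see [KS91, O'D14, KLLM24].

## 3 The Model and a Simple Illustration

Logarithms without a subscript are natural.

**Definition 3.1.** A *Dale network* is a finite directed acyclic graph of neurons, each excitatory or inhibitory.

- There are $d$ input neurons. They are excitatory and have activities $x_1,\dots,x_d$.
- The activity of any other neuron is a real function of the activities of its predecessors. This function is non-decreasing in the excitatory ones and non-increasing in the inhibitory ones.
- Inhibitory neurons have activities in $\{0,1\}$.
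- The activities of $m$ designated excitatory neurons form the output $A(x)\in\mathbb R^m$.

Excitatory activities may be negative, since they can be measured from a baseline.

A *random* network depends on a wiring $W$, drawn once, and on noise $\omega$, drawn independently for each presentation of an input. It *has $r$ inhibitory neurons* if, for every $(W,\omega)$, it is a Dale network with at most $r$ of them. This includes noisy thresholds and failing synapses. The network is *noiseless* if it does not depend on $\omega$.

**Definition 3.2.** Let $K:[0,1]\to[-1,1]$ and $\alpha\in\{0,1\}$. Put $F(x)=A(x)/\|x\|^\alpha$ for $x\neq0$, and $F(0)=0$. A random network is a *$(K,\varepsilon,\delta)$-code with gain $\alpha$* if, for all non-zero $x,y\in\{0,1\}^d$, with probability at least $1-\delta$,
$$|\langle F(x),F(y)\rangle-K(\cos(x,y))|\le\varepsilon\qquad\text{and}\qquad\|F(x)\|,\|F(y)\|\le2 .$$
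The two presentations share $W$ and have independent noise.

The JL guarantee is the case $K(\theta)=\theta$, $\alpha=1$. For noiseless networks, the norm condition follows from the case $x=y$, up to a factor of 3 in $\delta$.

A *chain* is a sequence $0=x^0<x^1<\dots<x^d=\mathbf 1$ in $\{0,1\}^d$ that turns on one input at a time.

**Lemma 3.3** (after [Mar58]). *In a Dale network with $r$ inhibitory neurons, every chain splits into at most $2^r$ intervals, on each of which every output is non-decreasing.*

*Proof.* Order the neurons topologically, and let $b_1,\dots,b_r$ be the inhibitory ones. Suppose $x\le y$ and $b_1,\dots,b_{i-1}$ agree on $x$ and $y$. By induction, every neuron up to and including $b_i$ is at least as active on $y$ as on $x$.

Hence $(b_1,\dots,b_r)$ is lexicographically non-decreasing along a chain, and each of its values occupies an interval. On such an interval, the same induction applies to all neurons. $\square$

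**An Illustration.** Consider two standard hash functions along a random chain.

MinHash returns the active input that comes first in a random order. At step $i$ this input changes with probability $1/i$, so there are $O(\log d)$ changes in expectation. Its collision probability is not determined by the correlation. Nested patterns of weights $w$ and $4w$ have correlation $1/2$ and collide with probability $1/4$. Patterns of equal weight that share half of their active inputs also have correlation $1/2$, but collide with probability $1/3$.

SimHash returns the sign of a Gaussian linear form. Its collision probability depends only on the correlation. Along a chain it is the sign of a random walk, so it changes $\Theta(\sqrt d)$ times in expectation.

We will show that approximating the collision probability of SimHash within $\varepsilon$ takes $2^{\Theta(1/\sqrt\varepsilon)}\log d$ changes. The logarithm of this quantity is the number of inhibitory neurons in Theorems 1 and 2.

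## 4 Proof of Theorem 1

**Theorem 1.** *Let $R\ge2$, $\varepsilon,\delta\in(0,1/2)$ and $\alpha\in\{0,1\}$. There are noiseless random Dale networks with $m=O(\varepsilon^{-2}\log(1/\delta))$ outputs and $\log_2\log R+O(\varepsilon^{-1/2})$ inhibitory neurons that give either of the following guarantees. For any $x,y\in\mathbb R_{\ge0}^d$ with norms in $[1,R]$, with probability at least $1-\delta$:*

*(a) $\big\langle A(x)/\|x\|^\alpha,\,A(y)/\|y\|^\alpha\big\rangle=\cos(x,y)\pm\varepsilon$.*

*(b) $\langle A(x),A(y)\rangle=1-\frac2\pi\arccos(\cos(x,y))\pm\varepsilon$, and every output is $\pm1/\sqrt m$.*

*The expected number of synapses is at most $2^{O(1/\sqrt\varepsilon)}\,dm\log R$.*

It suffices to achieve error $O(\varepsilon)$. Set
$$L=\lceil\sqrt{48/\varepsilon}\,\rceil,\qquad \eta=\varepsilon^5e^{-2L},\qquad N_k=(1+\eta)^{k/2}.$$

**Gain Control.** Let $k(x)$ be the largest $k$ with $N_k\le\|x\|$. It lies in $\{0,\dots,Q-1\}$ for some $Q=O(\eta^{-1}\log R)$, so
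$$\lceil\log_2Q\rceil=\log_2\log R+O(\varepsilon^{-1/2}).$$
The normalized input $z=x/N_{k(x)}$ satisfies $1\le\|z\|^2\le1+\eta$.

**Lemma 4.1.** *Let $Y_0,\dots,Y_{Q-1}$ be bounded maps into $\mathbb R^m$, each computed without inhibition. Then $x\mapsto Y_{k(x)}(x)$ is computed with $r=\lceil\log_2Q\rceil$ inhibitory neurons and $O(d+mQ)$ additional synapses.*

*Proof.* Since $x\ge0$, excitatory neurons can compute $\|x\|^2$, the bits $T_k=\mathbf 1[\|x\|^2\ge N_k^2]$, and $k(x)=\sum_{k\ge1}T_k$. The inhibitory neurons are the binary digits of $k(x)$:
$$b_i=\mathbf 1\Big[k(x)-\sum_{l>i}2^lb_l\ge2^i\Big],\qquad i=r-1,\dots,0 .$$
They inhibit an excitatory neuron whose activity is $-\sum_l2^lb_l=-k(x)$. From this neuron and $T_k$, excitatory neurons compute $e_k=\mathbf 1[k(x)=k]$.

If all entries of the $Y_k$ lie in $[-M,M]$, the desired output is, coordinate by coordinate,
$$-M+\sum_k\max\{0,\;Y_k+2Me_k-M\}.\qquad\square$$

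**The Excitatory Layer.** We need a random monotone function whose covariance is nearly the inner product. Its mean must also be nearly constant on normalized inputs, so that a fixed bias removes it. Define
$$\psi(s)=\begin{cases}0&s\le-L,\\ \min\{s+L,\,1-s\}&-L\le s\le0,\\ e^{-s}&s\ge0,\end{cases}\qquad \sigma^2=2\int\psi^2,\qquad \varphi(a)=\frac{a\,\psi(\log a)}{\sigma},$$
with $\varphi(0)=0$. Since $\psi+\psi'\ge0$, the activation function $\varphi$ is non-decreasing. It vanishes below $e^{-L}$ and is constant above $1$.

For each input $j$, draw an independent unit-rate Poisson process $P_j$ on $(0,2e^{2L}]$. Put
$$Z(z)=\sum_{j=1}^d\sum_{u\in P_j}\varphi\big(z_j/\sqrt u\big).$$
This is an excitatory network with $2e^{2L}d$ hidden neurons in expectation. We prove the next lemma in Appendix A.1.

**Lemma 4.2.** *There is $\mu\in[0,e^{2L}]$ such that, for all $z,z'\ge0$ with squared norms at most $2$:*

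1. $\mathbb E Z(z)=\mu\|z\|^2$ *and* $\operatorname{Var}Z(z)=\|z\|^2$.
2. $\operatorname{Cov}(Z(z),Z(z'))\ge0$, *and* $0\le\langle z,z'\rangle-\operatorname{Cov}(Z(z),Z(z'))\le\frac\varepsilon2\|z-z'\|^2$.
3. $\mathbb E\exp|Z(z)-\mathbb EZ(z)|\le2e^2$.

**Proof of Theorem 1.** Let $\operatorname{clip}_B$ denote truncation to $[-B,B]$, and take $B=2\log(1/\varepsilon)$. With independent copies $Z_1,\dots,Z_m$ of $Z$, apply Lemma 4.1 to
$$Y_k(x)=\frac{N_k^\alpha}{\sqrt m}\Big(\operatorname{clip}_B\big(Z_i(x/N_k)-\mu\big)\Big)_{i=1}^m .$$
The same copies are used for every $k$.

Let $z,z'$ be the normalizations of $x,y$. Put $\xi=Z(z)-\mu$ and $\xi'=Z(z')-\mu$. Their means lie in $[0,\mu\eta]\subseteq[0,\varepsilon^5]$. Lemma 4.2 therefore gives
$$\mathbb E\,\xi\xi'=\cos(x,y)\pm O(\varepsilon),\qquad \mathbb Ee^{|\xi|},\ \mathbb Ee^{|\xi'|}=O(1).$$
Since $(\xi-\operatorname{clip}_B\xi)^2\le2e^{|\xi|-B}$, clipping moves each variable by $O(\varepsilon)$ in $L^2$. So it changes $\mathbb E\xi\xi'$ by $O(\varepsilon)$.

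The product of the clipped variables has variance $O(1)$ and absolute value at most $B^2=O(1/\varepsilon)$. By Bernstein's inequality, the average of $m$ independent copies is within $\varepsilon$ of its mean, except with probability $2e^{-\Omega(\varepsilon^2m)}$. Finally, $N_{k(x)}/\|x\|=1\pm\eta$, and likewise for $y$. This proves (a).

Part (b) replaces clipping by a sign, and is proved in Appendix A.2. In both parts, the synapse count follows by summing over the $Q$ levels and the $m$ outputs. $\blacksquare$

## 5 Proof of Theorem 2

**Theorem 2.** *Let $K:[0,1]\to[-1,1]$ be non-constant and Hölder continuous. There are $c,\varepsilon_0,d_0>0$, depending only on $K$, such that the following holds whenever*
$$d\ge d_0,\qquad 1/\log^2d\le\varepsilon\le\varepsilon_0,\qquad e^{-d^{1/4}}\le\delta\le1/d .$$
*Consider a $(K,\varepsilon,\delta)$-code with gain $\alpha\in\{0,1\}$, $m$ outputs and $r$ inhibitory neurons. Suppose that either*

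*(a) $m\le2^{c/\sqrt\varepsilon}\log(1/\delta)$, or*

*(b) $\alpha=0$ and all outputs take values $\pm1/\sqrt m$.*

*Then $r\ge\log_2\log d+c/\sqrt\varepsilon$.*

**High-Level Proof Sketch.** We present random patterns of density $p$ and follow the Fourier coefficients of the output as $p$ varies.

- The output similarity depends only on the correlation. As a result, doubling $p$ moves the coefficients by $O(\sqrt\varepsilon)$. They stay correlated through about $\varepsilon^{-1/2}$ doublings.
- A bounded function whose coefficients are correlated at densities $p\ll q$ has influence at least about $(q/p)^{1/4}$. So the output fluctuates $2^{\Omega(1/\sqrt\varepsilon)}$ times per doubling on average, over $\Omega(\log d)$ doublings.
- By Lemma 3.3, $r$ inhibitory neurons permit only about $2^r$ fluctuations.

For real-valued outputs, we must also show that a few large coordinates cannot carry the code. Throughout, $\varepsilon_0$ is small enough and $d_0$ is large enough in terms of $K$.

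### 5.1 Comparing Fourier Expansions Across Densities

Let $\pi_p$ be the product measure of density $p$ on $\{0,1\}^d$. Write
$$\chi^p_S(x)=\prod_{j\in S}\frac{x_j-p}{\sqrt{p(1-p)}}.$$
These functions are an orthonormal basis of $L^2(\pi_p)$.

We consider functions $G:\{0,1\}^d\to\mathbb R^m$ that may depend on $W$, and all expectations include $W$. Let $\widehat G_p(S)\in\mathbb R^m$ be the coefficients of $G$ in this basis. For two families of coefficients, define
$$\langle f,g\rangle_*=\sum_{S\ne\emptyset}3^{-|S|}\,\mathbb E\langle f(S),g(S)\rangle ,$$
and let $\|\cdot\|_*$ be the associated seminorm.

Let $\partial_jG(x)$ be the change in $G$ when $x_j$ is switched from $0$ to $1$. Define
$$I_p(G)=p\sum_j\mathbb E_{X\sim\pi_p}\|\partial_jG(X)\|_1,\qquad V(G)=\int_0^1I_p(G)\,\frac{dp}p .$$
Then $V(G)$ is the expected value of $\sum_i\|G(x^{i+1})-G(x^i)\|_1$ on a uniformly random chain. To see this, turn on each input at an independent uniform time in $[0,1]$. Given that input $j$ turns on at time $p$, the other inputs are distributed according to $\pi_p$.

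Let $J=[d^{-1/2},d^{-1/8}]$. For $p,q\in J$ and $\theta\in[0,1]$, a *$(p,q,\theta)$-pair* is a pair $X\sim\pi_p$, $Y\sim\pi_q$ whose coordinate pairs $(X_j,Y_j)$ are i.i.d. with correlation coefficient $\theta$. Such a pair exists when $\theta=0$, when $p=q$, and when $q=2p$ and $\theta=1/3$. In each case, mix the independent coupling with the nested one in every coordinate. For any such pair,
$$\mathbb E\langle G(X),G(Y)\rangle=\sum_S\theta^{|S|}\,\mathbb E\langle\widehat G_p(S),\widehat G_q(S)\rangle. \tag{5.1}$$

**Fact 5.1.** *Except with probability $e^{-d^{1/4}}$, both members of a $(p,q,\theta)$-pair are non-zero and $|K(\cos(X,Y))-K(\theta)|\le\varepsilon$.*

*Proof.* The weights of $X$ and $Y$ have means $pd$ and $qd$, both at least $\sqrt d$. Also $\mathbb E\langle X,Y\rangle=d\sqrt{pq}\,(\theta\pm2d^{-1/8})$.

By Bernstein's inequality, the following hold except with probability $e^{-\Omega(d^{3/10})}$. Both weights are within a factor $1\pm d^{-1/10}$ of their means, and $\langle X,Y\rangle$ is within $d^{9/10}\sqrt{pq}$ of its mean. Then $\cos(X,Y)=\theta\pm O(d^{-1/10})$. The claim follows from Hölder continuity and $\varepsilon\ge1/\log^2d$. $\square$

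The next lemma is proved in Appendix B.

**Lemma 5.2.** *Let $0<p\le q\le1/2$ and $0\le s\le1/3$. The linear map $U_s$ defined by $\chi_S^p\mapsto s^{|S|}\chi_S^q$ is a contraction from $L^4(\pi_p)$ to $L^4(\pi_q)$.*

What matters here is that $s$ need not shrink with $p/q$. By contrast, any actual coupling of the two measures has coordinate correlation at most $\sqrt{p/q}$.

**Lemma 5.3.** *If all entries of $G$ lie in $[-\tau,\tau]$ and $0<p\le q\le1/2$, then*
$$\langle\widehat G_p,\widehat G_q\rangle_*\le\tau\,(p/q)^{1/4}\big(I_p(G)+I_q(G)\big).$$

*Proof.* Both sides add over outputs and average over $W$, so it suffices to treat one fixed scalar function $g$. Put
$$D_j^pg=\sqrt{p(1-p)}\,\partial_jg=\sum_{S\ni j}\widehat g_p(S)\,\chi^p_{S\setminus\{j\}} .$$
Since $3^{-|S|}=\int_0^{1/3}|S|s^{|S|-1}ds$ for $S\neq\emptyset$,
$$\langle\widehat g_p,\widehat g_q\rangle_*=\int_0^{1/3}\sum_j\big\langle U_sD_j^pg,\;D_j^qg\big\rangle_{L^2(\pi_q)}\,ds .$$
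Let $a_j=\mathbb E_{\pi_p}|\partial_jg|$ and $b_j=\mathbb E_{\pi_q}|\partial_jg|$. Use Hölder's inequality, Lemma 5.2 and $|\partial_jg|\le2\tau$. The $j$-th term is at most
$$\|D_j^pg\|_{L^4(\pi_p)}\|D_j^qg\|_{L^{4/3}(\pi_q)}\le2\tau\sqrt{pq}\;a_j^{1/4}b_j^{3/4}=2\tau\,(p/q)^{1/4}(pa_j)^{1/4}(qb_j)^{3/4}.$$
Bound $(pa_j)^{1/4}(qb_j)^{3/4}$ by $pa_j+qb_j$, sum over $j$, and integrate. $\square$

**Proposition 5.4.** *There are $a,c_1\in(0,1)$, depending only on $K$, with the following property. Let $d$ and $\varepsilon$ be as in Theorem 2. Let $\Phi,G:\{0,1\}^d\to\mathbb R^m$ and $v\in\mathbb R^m$ depend on $W$, and suppose that:*

*(i) $\|\Phi\|\le2$ everywhere, and $\mathbb E\langle\Phi(X),\Phi(Y)\rangle=K(\theta)\pm3\varepsilon$ for every $(p,q,\theta)$-pair;*

*(ii) the entries of $G$ lie in $[-\tau,\tau]$, and $\mathbb E_{\pi_p}\|\Phi-v-G\|^2\le(a/8)^2$ for every $p\in J$.*

*Then $\tau I_p(G)\ge2^{c_1/\sqrt\varepsilon}$ for some $p\in J$, and $\tau V(G)\ge2^{c_1/\sqrt\varepsilon}\log d$.*

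*Proof.* Choose $\theta_0\in(0,1)$ with $\kappa=|K(\theta_0)-K(0)|>0$. Choose a positive integer $D$ with $\theta_0^D\le\kappa/16$, and set $a^2=3^{-D}\kappa/4$.

*The coefficients are not small.* Apply (5.1) with $p=q$, once at $\theta_0$ and once at $0$. The difference is a sum of non-negative terms, so
$$\sum_{S\ne\emptyset}\theta_0^{|S|}\,\mathbb E\|\widehat\Phi_p(S)\|^2\ge\kappa-6\varepsilon\ge\kappa/2 .$$
By Parseval, sets with $|S|>D$ contribute at most $4\theta_0^D\le\kappa/4$. Thus the sets with $1\le|S|\le D$ have total Fourier weight at least $\kappa/4$. Hence $\|\widehat\Phi_p\|_*\ge a$ for all $p\in J$.

*The coefficients move slowly.* Let $p,2p\in J$. Apply (5.1) with $\theta=1/3$ to the densities $(p,p)$, $(p,2p)$ and $(2p,2p)$. On expanding the squared distance, the terms $K(1/3)$ cancel, and we get
$$\|\widehat\Phi_p-\widehat\Phi_{2p}\|_*^2\le12\varepsilon .$$
Let $\ell=\lfloor a/(16\sqrt\varepsilon)\rfloor$, so that $2^\ell\le d^{1/4}$. For $q\in[d^{-1/4},d^{-1/8}]$ and $p=2^{-\ell}q$, both densities lie in $J$. The triangle inequality gives $\|\widehat\Phi_p-\widehat\Phi_q\|_*\le a/4$.

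*The influence is large.* The vector $v$ affects only the coefficient of $\emptyset$. By (ii), replacing $\Phi$ with $G$ moves each family by at most $a/8$. Therefore
$$\langle\widehat G_p,\widehat G_q\rangle_*\ge(7a/8)^2-\tfrac12(a/2)^2\ge a^2/2 .$$
Lemma 5.3 now gives
$$\tau\big(I_{2^{-\ell}q}(G)+I_q(G)\big)\ge\tfrac12a^22^{\ell/4}.$$
Integrating against $dq/q$ yields $2\tau V(G)\ge\frac1{16}a^22^{\ell/4}\log d$. Both claims follow with $c_1=a/100$. $\square$

### 5.2 The Lower Bound on Inhibition

Fix a code as in Theorem 2, and put
$$c=c_1/4,\qquad\beta=2^{c/\sqrt\varepsilon},\qquad t=\log(1/\delta).$$
Let $\widetilde F=F$ when $\|F\|\le2$, and $\widetilde F=0$ otherwise. With $p_*=d^{-1/8}$, define for each wiring $W$
$$\Phi(x)=\mathbb E_\omega\widetilde F(x),\qquad v=\sum_x\pi_{p_*}(x)\,\Phi(x).$$

By Fact 5.1 and the definition of a code, every $(p,q,\theta)$-pair satisfies
$$\Pr\big[\,|\langle\widetilde F(X),\widetilde F(Y)\rangle-K(\theta)|>2\varepsilon\,\big]\le2\delta. \tag{5.2}$$
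The error never exceeds $5$, and $10\delta\le\varepsilon$. So $\Phi$ satisfies condition (i).

To obtain condition (ii), we show that the largest coordinates of $\widetilde F-v$ carry little mass. This step is related to the pigeonhole arguments of [NN13, AGMS14]. Write $\|y\|_{(k)}$ for the $\ell_2$ norm of the $k$ largest entries of $y$ in absolute value.

**Lemma 5.5.** *Suppose $m\le\beta t$, and let $k=\min\{m,\lfloor t/(40\beta)\rfloor\}$. For every $p\in J$,*
$$\mathbb E_{X\sim\pi_p}\|\widetilde F(X)-v\|_{(k)}^2\le36\varepsilon+O(\delta^{1/4}\varepsilon^{-1/2}).$$

*Proof.* We may assume $k\ge1$. Fix $W$. A *trial* consists of a pattern and its noise. Consider independent pairs of trials at densities $(p,p)$, $(p,p_*)$ and $(p_*,p_*)$. Let $\delta_W$ be the sum, over these three cases, of the conditional probability of the event in (5.2) with $\theta=0$. Then $\mathbb E\delta_W\le6\delta$.

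Let $\mathcal E$ be an event of probability $\gamma>0$ for a trial at density $p$. Expand $\|\mathbb E[\widetilde F\mid\mathcal E]-v\|^2$ into three inner products, with coefficients $1,-2,1$. Each is an average over independent trials and equals $K(0)\pm(2\varepsilon+5\delta_W/\gamma^2)$. Hence
$$\|\mathbb E[\widetilde F\mid\mathcal E]-v\|^2\le8\varepsilon+20\delta_W/\gamma^2 .$$
For a unit vector $u$, take $\mathcal E=\{\langle\widetilde F-v,u\rangle\ge3\sqrt\varepsilon\}$. The left side is then at least $9\varepsilon$, so $\gamma\le\sqrt{20\delta_W/\varepsilon}$.

Now take a $1/2$-net of the unit sphere on each set of $k$ coordinates. The total number of net points is at most
$$\binom mk5^k\le(5e\beta t/k)^k\le\exp\Big(\frac{t\log(200e\beta^2)}{40\beta}\Big)\le e^{t/4}.$$
If $\|\widetilde F-v\|_{(k)}\ge6\sqrt\varepsilon$, then $\mathcal E$ occurs for some net point $u$. By a union bound and Jensen's inequality over $W$, this has probability at most $\delta^{-1/4}\sqrt{120\delta/\varepsilon}$. Since $\|\widetilde F-v\|\le4$ always, the lemma follows. $\square$

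**Proof of Theorem 2.** Let $Q=2^r$ be the bound on the number of intervals in Lemma 3.3.

In case (b), take $G=\Phi$ and $\tau=1/\sqrt m$, and use the zero vector in place of $v$. Along a chain, each output varies by at most $4\tau Q$. Averaging over noise does not increase variation. So Proposition 5.4 gives $4Q\ge2^{c_1/\sqrt\varepsilon}\log d$, which suffices.

In case (a), let $k$ be as in Lemma 5.5, and put
$$\tau=\frac4{\sqrt{k+1}},\qquad G(x)=\mathbb E_\omega\operatorname{clip}_\tau\big(F(x)-v\big),$$
where clipping is coordinatewise. Note that $4\le\tau^2m\le640\beta^2$.

*We first check (ii).* When $\|F\|\le2$, we have $\|F-v\|\le4$, so clipping affects only the $k$ largest entries. The event $\|F\|>2$ has probability at most $\delta$. By Jensen's inequality and Lemma 5.5,
$$\mathbb E_{\pi_p}\|\Phi-v-G\|^2\le36\varepsilon+O(\delta^{1/4}\varepsilon^{-1/2})+\delta(\tau\sqrt m+2)^2 .$$
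We have $\delta\le1/d$, $\varepsilon\ge1/\log^2d$ and $\beta\le d^{1/4}$. So the last two terms tend to zero as $d$ grows, and (ii) holds.

*We next bound $V(G)$.* Fix $W$, $\omega$, a chain and an output $i$. We bound the total decrease of $\operatorname{clip}_\tau(F_i-v_i)$ along the chain. The first step and the steps between intervals contribute at most $2\tau Q$.

Consider any other step, from weight $w\ge1$ to weight $w+1$, in which $F_i$ moves from $f$ to $f'$. Since $A_i$ does not decrease, $f\le(1+1/w)^{\alpha/2}f'$. The clipped value can decrease only if $0<f'<v_i+\tau$. In that case it decreases by at most $(|v_i|+\tau)/(2w)$.

So the total decrease is at most $2\tau Q+(|v_i|+\tau)\log d$. The total variation is at most $2\tau$ plus twice this amount. Sum over $i$, use $\|v\|_1\le2\sqrt m\le\tau m$, and average. This gives
$$V(G)\le6\tau m\,(Q+\log d).$$

Proposition 5.4 now yields
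$$3840\,\beta^2(Q+\log d)\ge2^{c_1/\sqrt\varepsilon}\log d=\beta^4\log d .$$
For small $\varepsilon$, the number $\beta$ is large, and it follows that $Q\ge\beta\log d$. Taking logarithms finishes the proof. $\blacksquare$

**Two Variants.** The proof uses the network only through the number $Q$ of intervals.

If the inhibitory neurons have $q_1,\dots,q_r$ activity levels, Lemma 3.3 holds with $Q=\prod_iq_i$. The lower bound then applies to $\sum_i\log_2q_i$.

If the inhibitory neurons are binary and none lies downstream of another, each switches at most once along a chain, so $Q=r+1$. Conversely, Lemma 4.1 can use inhibitory copies of $T_1,\dots,T_{Q-1}$ in place of the binary digits. So in the range of Theorem 2 and at the JL dimension, a single stage of inhibition takes $2^{\Theta(1/\sqrt\varepsilon)}\log d$ neurons.

## 6 Bounds for Angular Locality-Sensitive Hashing

**Definition 6.1.** A *$(K,\varepsilon)$-hash* is a random function $h:\{0,1\}^d\to\{-1,1\}$ such that $\mathbb E\,h(x)h(y)=K(\cos(x,y))\pm\varepsilon$ for all non-zero $x,y$.

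SimHash satisfies this with $K(\theta)=1-\frac2\pi\arccos\theta$ and $\varepsilon=0$. In this section, $K$, $d$ and $\varepsilon$ are as in Theorem 2, and $c>0$ depends only on $K$.

**Theorem 3.** *A $(K,\varepsilon)$-hash changes sign at least $2^{c/\sqrt\varepsilon}\log d$ times in expectation along a random chain. If every $h$ in its support has a Boolean circuit with at most $r$ NOT gates, then $r\ge\log_2\log d+c/\sqrt\varepsilon$. For $K(\theta)=1-\frac2\pi\arccos\theta$, both bounds are attained with a larger constant in place of $c$.*

*Proof.* By Fact 5.1, Proposition 5.4 applies with $m=\tau=1$, $\Phi=G=h$ and $v=0$. The expected number of sign changes is $V(h)/2$, which gives the first claim.

A NOT gate can be replaced by an inhibitory neuron $b$ that copies the gate's input, followed by an excitatory neuron with activity $1-b$. By Lemma 3.3, there are then fewer than $2^{r+1}$ sign changes on any chain. This gives the second claim.

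For tightness, use one output of the network in Theorem 1(b) with $R=\sqrt d$. Appendix A.2 shows that it is a $(K,O(\varepsilon))$-hash. On binary inputs, each inhibitory neuron and the thresholded output are monotone Boolean functions of $x$ and the complements of earlier inhibitory neurons. So one NOT gate per inhibitory neuron suffices. $\blacksquare$

**Theorem 4.** *Suppose every function in the support of a $(K,\varepsilon)$-hash has an unbounded fan-in AND/OR/NOT circuit of depth $D\ge2$ and size $S\ge2$. Then*
$$\log S=\Omega\big(2^{c/((D-1)\sqrt\varepsilon)}\big).$$

*Proof.* Boppana [Bop97] showed that such a circuit has average sensitivity at most $(C\log S)^{D-1}$ under the uniform distribution, for an absolute constant $C$.

Keep each input free with probability $2p$, and set the others to zero. A uniform assignment to the free inputs then has law $\pi_p$. So the expected average sensitivity of the restricted function is
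$$2p\sum_j\Pr_{\pi_p}[\partial_jh\ne0]=I_p(h).$$
Restriction does not increase size or depth, so $I_p(h)\le(C\log S)^{D-1}$ for all $p\le1/2$. Compare this with the first conclusion of Proposition 5.4. $\blacksquare$

# Appendix

## A Remaining Proofs for Theorem 1

### A.1 Proof of Lemma 4.2

We have $\sigma^2\ge L^3/12$ and $\int(\psi')^2=L+\frac12\le2L$. In particular, $0\le\varphi\le1/\sigma\le1$.

If $a^2\le2$, then $\varphi(a/\sqrt u)=0$ for $u\ge2e^{2L}$. So we may extend each Poisson process to $(0,\infty)$ without changing $Z$. Campbell's formulas give
$$\mathbb EZ(z)=\sum_j\int_0^\infty\varphi\Big(\frac{z_j}{\sqrt u}\Big)du,\qquad\operatorname{Cov}(Z(z),Z(z'))=\sum_j\int_0^\infty\varphi\Big(\frac{z_j}{\sqrt u}\Big)\varphi\Big(\frac{z'_j}{\sqrt u}\Big)du .$$
Rescaling $u$ shows that the mean is $\mu\|z\|^2$, with $\mu=\int_0^\infty\varphi(u^{-1/2})\,du\le e^{2L}$. The covariance is non-negative because $\varphi\ge0$.

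For $a,b>0$, put $\Delta=\log(b/a)$ and substitute $s=\log(a/\sqrt u)$. Then
$$\int_0^\infty\varphi\Big(\frac a{\sqrt u}\Big)\varphi\Big(\frac b{\sqrt u}\Big)du=\frac{2ab}{\sigma^2}\int\psi(s)\psi(s+\Delta)\,ds=ab-\frac{ab}{\sigma^2}\int\big(\psi(s+\Delta)-\psi(s)\big)^2ds .$$
The subtracted term vanishes when $a=b$, which gives the variance. In general, it is at most
$$\frac{ab\,\Delta^2}{\sigma^2}\int(\psi')^2\le\frac{24}{L^2}\,ab\,\Delta^2\le\frac\varepsilon2(a-b)^2 .$$
Here $ab\Delta^2\le(a-b)^2$ follows from $|\Delta|\le2\sinh(|\Delta|/2)$. Coordinates with $ab=0$ contribute no error. Summing over coordinates proves parts 1 and 2.

For part 3, use $e^y-1-y\le y^2$ for $|y|\le1$ in the exponential formula for Poisson sums. This gives $\mathbb E\exp(\pm(Z-\mathbb EZ))\le\exp(\operatorname{Var}Z)\le e^2$. $\square$

### A.2 Proof of Theorem 1(b)

Let $\Lambda=\lceil\varepsilon^{-8}\rceil$. For each output, take $\Lambda$ independent copies of $Z$ and form
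$$S(z)=\Lambda^{-1/2}\sum_{i=1}^{\Lambda}\big(Z_i(z)-\mu\big).$$
In Lemma 4.1, let the corresponding coordinate of $Y_k(x)$ be $\operatorname{sgn}(S(x/N_k))/\sqrt m$, with $\operatorname{sgn}0=1$. This needs no inhibition.

Let $z,z'$ be the normalizations of $x,y$, and let $\theta=\cos(x,y)$. The variables $S(z)$ and $S(z')$ have means $O(\varepsilon)$ and variances in $[1,2]$. By Lemma 4.2, their correlation coefficient $\varrho$ is non-negative and satisfies
$$1-\theta\le1-\varrho\le(1+\varepsilon)(1-\theta)+\eta .$$
For $\varrho\in[0,1]$, the angle $\arccos\varrho$ is a Lipschitz function of $\sqrt{1-\varrho}$. Hence $\arccos\varrho=\arccos\theta\pm O(\varepsilon)$.

Sandwich the function $\operatorname{sgn}(s)\operatorname{sgn}(s')$ between two bounded smooth functions with third derivatives $O(\varepsilon^{-3})$. Choose them to agree with it unless $|s|\le\varepsilon$ or $|s'|\le\varepsilon$. The centered summands have bounded third moments by Lemma 4.2. Replacing them one at a time by Gaussians of the same covariance changes the expectation of each smooth function by $O(\varepsilon^{-3}\Lambda^{-1/2})=O(\varepsilon)$ in total.

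For the Gaussian pair, the exceptional region has probability $O(\varepsilon)$. Removing the means also costs $O(\varepsilon)$. The formula for the signs of two centered Gaussians now gives
$$\mathbb E\operatorname{sgn}S(z)\operatorname{sgn}S(z')=1-\tfrac2\pi\arccos\varrho\pm O(\varepsilon)=1-\tfrac2\pi\arccos\theta\pm O(\varepsilon).$$
Hoeffding's inequality over the $m$ independent outputs completes the proof. $\square$

## B Proof of Lemma 5.2

The standardized bit $\chi^p$ has third moment $\gamma_p=(1-2p)/\sqrt{p(1-p)}$ and fourth moment $1+\gamma_p^2$. For $p\le q\le1/2$, we have $0\le\gamma_q\le\gamma_p$.

Let $a,b$ be real. Using $4|ab|\gamma_p\le5a^2+\frac45b^2\gamma_p^2$, we get
$$\mathbb E(a+b\chi^p)^4=a^4+b^2\big(6a^2+4ab\gamma_p+b^2\gamma_p^2+b^2\big)\ge a^4+b^2\big(a^2+\tfrac15b^2\gamma_p^2+b^2\big).$$
Using $4|asb|\gamma_q\le2a^2+2s^2b^2\gamma_q^2$, we get
$$\mathbb E(a+sb\chi^q)^4\le a^4+b^2\big(8s^2a^2+3s^4b^2\gamma_q^2+s^4b^2\big).$$
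For $s\le1/3$, a term-by-term comparison gives $\mathbb E(a+sb\chi^q)^4\le\mathbb E(a+b\chi^p)^4$.

Now write a function as a multilinear polynomial in the independent variables $\chi^p_1,\dots,\chi^p_d$. Replace them one at a time by independent variables $s\chi_1^q,\dots,s\chi_d^q$. Conditioned on the other variables, the polynomial is affine in the one being replaced. So its fourth moment never increases. $\square$

## C A Simple Lower Bound for Preserving Distances

**Fact C.1.** *Suppose a noiseless random Dale network with $r$ inhibitory neurons and $m$ outputs satisfies $\|A(x)-A(y)\|=(1\pm\frac12)\|x-y\|$ with probability at least $1-(d+1)^{-2}$, for each $x,y\in\{0,1\}^d$. Then $2^r\ge(d+1)/(9m+1)$.*

*Proof.* Fix a chain. By a union bound, some wiring preserves all distances between its points. Consider an interval from Lemma 3.3 with $u$ steps. Each increment of $A$ is non-negative and has $\ell_1$ norm at least $1/2$. So the total increment has $\ell_1$ norm at least $u/2$.

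Its $\ell_2$ norm is at most $\frac32\sqrt u$, so its $\ell_1$ norm is at most $\frac32\sqrt{um}$. Hence $u\le9m$. Each interval therefore contains at most $9m+1$ of the $d+1$ points. $\square$
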